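# The First-Order Approach to Multitask Principal–Agent Problems: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives exact conditions for the validity of the first-order approach with any number of tasks. The principal is risk-neutral, wage schedules are unrestricted, and the agent has separable utility with a convex cost of effort. We identify a class of utility functions that includes CARA, and CRRA with coefficient at least 1/2. At an interior action, the approach is valid for this whole class and all convex costs if and only if the Laplace transform of the score lies above its tangent plane. When efforts are the means of independent nonnegative measures from a natural exponential family, validity for any number of tasks is equivalent to convexity of the variance in the mean. The condition on preferences is also sharp. For $L$ Poisson counts, a smooth utility satisfying Jewitt's condition makes the approach valid for all nondecreasing convex costs exactly when an $L\times L$ Hankel matrix is positive semidefinite. This holds for every $L$ precisely in our class.

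KEYWORDS: Moral hazard, multitasking, first-order approach, complete monotonicity, sums of squares.

## 1. INTRODUCTION

AN AGENT WITH SEVERAL TASKS can deviate by working less, and he can also deviate by moving effort from one task to another. The classical justifications of the first-order approach concern scalar effort and do not control the second kind of deviation. Much of the multitask literature therefore uses the linear contracts of Holmström and Milgrom (1991).

Renner and Schmedders (2015) attacked the problem with polynomial optimization. For scalar effort and rational expected utility, they replace the incentive constraint by an exact sum of squares certificate. For multidimensional effort they obtain only a convergent sequence of relaxations. They note the lack of a first-order approach for that case, and they regard the unsuitability of their method for theoretical analysis as its main drawback.

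This paper supplies such an approach and determines its limits. Let $\omega(z)$ be the agent's utility at the wage where his inverse marginal utility equals $z$. For a single task, Jewitt (1988) requires $-\omega''\ge 0$. We show that this is the first of a sequence of conditions,
$$\big(-\omega^{(i+j)}(z)\big)_{i,j=1}^{L}\succcurlyeq 0,\qquad L=1,2,\dots$$
Together they say that $\omega'$ is completely monotone. We call the utility functions with this property *Bernstein utilities*.

We prove four theorems for a risk-neutral principal, unrestricted wage schedules, separable utility, and convex costs.

1. Theorem 1 characterizes the technologies for which the approach is valid at an interior action for all Bernstein utilities. It requires no ordering of actions or signals.
2. Theorem 2 characterizes the independently measured tasks that can be combined in any number under nondecreasing costs. The condition is checked one task at a time, however the tasks interact in the cost function.
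3. Theorem 3 dispenses with the existence of an optimal contract when utility is unbounded below, for bounded scores or independently measured tasks. The cost of an interior action is then the value of a concave program in $L+1$ variables.
4. Theorem 4 shows that, for smooth concave $\omega$, the $L$th matrix condition is necessary and sufficient for $L$ Poisson counts and for multinomial signals with $L+1$ categories. Each additional task strictly shrinks the admissible class of preferences.

Rogerson (1985) and Jewitt (1988) gave the standard sufficient conditions for scalar effort, and Sinclair-Desgagné (1994) and Conlon (2009) extended them to several signals. Jung and Kim (2015) placed conditions on the distribution of the score. Azevedo and Wolff (2025) treat scalar effort with limited liability at high reservation utility. Multidimensional actions are tractable when the agent chooses the output distribution freely (Georgiadis, Ravid, and Szentes (2024)). For recent work on tasks with binary effort, see Saig, Talgam-Cohen, and Tolkowsky (2026).

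The closest paper is Kirkegaard (2017), which gives sufficient conditions in certain multitask settings. It combines alternating signs of derivatives of $\omega$ with convexity in the action of the joint distribution function or of its integral. It also solves a model with square-root utility, for which $\omega$ is linear. From that paper we take the comparison of a technology with its linearization, and the way independence signs the multipliers. The use of log-convexity to control joint deviations comes from Ábrahám, Koehne, and Pavoni (2011). Mixtures of exponential utilities are familiar from Caballé and Pomansky (1996). Our conditions differ from the earlier ones in being necessary as well as sufficient. They also cover basic cases, such as two Poisson counts, in which neither the distribution function nor any of its iterated integrals is convex.

Section 2 presents the model, and Section 3 the mathematical tools. Section 4 states, illustrates, and proves Theorems 1–3. Section 5 applies them to standard technologies. Section 6 proves Theorem 4 and returns to the polynomial approach. Section 7 concludes.

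## 2. THE PRINCIPAL–AGENT MODEL

### 2.1. The Principal–Agent Problem

The agent chooses an action $a$ in a convex set $A\subset\mathbb R^L$ with nonempty interior. The principal observes a signal $s$ in a measurable space $S$. Its law $P_a$ has a density $p(s|a)>0$ with respect to a fixed measure $ds$, and $E_a$ denotes expectation under $P_a$. The *score* is $\ell_a(s)=\nabla_a\log p(s|a)$.

**ASSUMPTION 1 (Regularity):** *For all $a,b\in A$, we have $E_a|\ell_a|^2<\infty$ and $E_b|\ell_a|<\infty$. As $b\to a$,*
$$\int(1+|\ell_a|)\,\big|p(s|b)-p(s|a)\big(1+(b-a)\cdot\ell_a\big)\big|\,ds=o(|b-a|).$$

Thus, if $|\varphi|\le \text{const}\cdot(1+|\ell_a|)$, then $b\mapsto E_b\varphi$ has gradient $E_a[\varphi\ell_a]$ at $a$. In particular $E_a\ell_a=0$. The assumption holds for differentiable technologies with finite $S$, and for exponential families at interior parameter values. It is inherited by independent products.

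The agent's utility is $v(w)-c(a)$, where the wage $w$ lies in $J=(\underline J,\infty)$ and $\underline J\ge-\infty$.

**ASSUMPTION 2 (Preferences):** *The cost $c$ is convex and differentiable. The function $v$ is $C^2$, $v''<0$, and $v'$ maps $J$ onto $(0,\infty)$.*

Both assumptions are maintained throughout. Put $h=v^{-1}$, and describe a contract by the utility $u(s)=v(w(s))$ that it delivers. A contract is *admissible at $a$* if:

- $h(u)$ and $u\ell_a$ are $P_a$-integrable;
- $u$ is $P_b$-integrable for every $b\in A$;
- $b\mapsto E_bu$ has gradient $E_a[u\ell_a]$ at $a$.

Write $V(u,b)=E_bu-c(b)$. As in Grossman and Hart (1983), the principal maximizes a benefit $B(a)$ less the cost
$$C(a)=\inf_u\Big\{E_ah(u)\;:\;V(u,a)\ge\underline V,\ \ a\in\arg\max_{b\in A}V(u,b)\Big\},\tag{1}$$
where $u$ ranges over the contracts admissible at $a$.

### 2.2. The First-Order Approach

The *relaxed problem* replaces the incentive constraint in (1) by its consequence
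$$\big(E_a[u\ell_a]-\nabla c(a)\big)\cdot(b-a)\le0\quad\text{for all }b\in A.\tag{2}$$
At an interior action this reads $E_a[u\ell_a]=\nabla c(a)$. Let $C^R(a)\le C(a)$ be the relaxed value.

The first-order approach is *valid at $a$* if every solution of the relaxed problem is incentive compatible, and hence solves (1). If it is valid at every action, then any optimal pair $(u,a)$ for the principal under (2) is optimal under the true incentive constraint. Statements of validity below apply to every reservation utility $\underline V$.

Fix $a$, and define the finite signed measures
$$\Delta_b=P_b-\big(1+(b-a)\cdot\ell_a\big)P_a .$$
Each has total mass zero. By convexity of $c$,
$$V(u,b)-V(u,a)\le\int u\,d\Delta_b+\big(E_a[u\ell_a]-\nabla c(a)\big)\cdot(b-a).$$
Hence a contract satisfying (2) is incentive compatible if
$$\int u\,d\Delta_b\le0\quad\text{for all }b\in A.\tag{3}$$
When $a$ is interior and $c$ is linear, (3) is also necessary.

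### 2.3. Solutions of the Relaxed Problem

Jewitt's function is $\omega=(h')^{-1}:(0,\infty)\to v(J)$. The wage $h(\omega(z))$ has derivative $z\omega'(z)$. Conversely, any $C^1$ function $\omega$ with $\omega'>0$ and $\int_1^\infty z\omega'(z)\,dz=\infty$ comes from a utility satisfying Assumption 2: assign utility $\omega(z)$ to the wage $\int_1^zx\omega'(x)\,dx$.

Let $X=(1,\ell_a)$. An *index* is a random variable $z=\theta\cdot X=\lambda+\mu\cdot\ell_a$. The first part of the next lemma is the usual formula of Holmström (1979).

**LEMMA 1:** *(1) Every solution of the relaxed problem has the form $u=\omega(z)$ for an index with $z>0$ almost surely.*

*(2) Let $a$ be interior, $\omega$ concave, and $z$ an index bounded below by a positive constant. Then $u=\omega(z)$ solves the relaxed problem for $c(b)=E_a[u\ell_a]\cdot b$ and $\underline V=V(u,a)$.*

PROOF: (1) Let $I_n$ be increasing compact intervals exhausting $v(J)$, and put $S_n=\{u\in I_n\}$. Suppose $\varphi$ is bounded, vanishes off $S_n$, and satisfies $E_a[\varphi X]=0$. Then $u+t\varphi$ is feasible for small $|t|$, so $E_a[h'(u)\varphi]=0$.

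A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Therefore $h'(u)=\theta\cdot X$ almost surely on $S_n$ for some $\theta$. The sets of such $\theta$ form a decreasing sequence of nonempty affine subspaces of $\mathbb R^{L+1}$, so they have a common point.

(2) By concavity, $\omega(z)$ grows at most linearly in $z$ and the wage at most quadratically. So $u$ is admissible. For any feasible $\tilde u$,
$$E_ah(\tilde u)-E_ah(u)\ge E_a[z(\tilde u-u)]=\lambda E_a[\tilde u-u]\ge0,$$
because $\lambda=E_az>0$. *Q.E.D.*

## 3. COMPLETE MONOTONICITY AND HANKEL MATRICES

### 3.1. Bernstein Utilities

A smooth function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. Bernstein's theorem (Widder (1941, Chapter IV)) states that this holds if and only if $f(z)=\int e^{-tz}\rho(dt)$ for a nonnegative measure $\rho$ on $[0,\infty)$.

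**DEFINITION 1:** The function $v$ is a *Bernstein utility* if $\omega'$ is completely monotone.

For such a utility,
$$\omega(z)-\omega(1)=\int_{[0,\infty)}\frac{e^{-t}-e^{-tz}}{t}\,\rho(dt),\tag{4}$$
where the integrand is $z-1$ at $t=0$.

CARA utility has $\omega'(z)$ proportional to $z^{-2}$. CRRA utility with coefficient $\eta$ has $\omega'(z)=z^{1/\eta-2}/\eta$, which is completely monotone exactly when $\eta\ge1/2$. In these families, Definition 1 asks no more than Jewitt's condition.

### 3.2. The Conditions of Finite Order

For $\omega\in C^{2L}$, put $H_L(z)=\big(-\omega^{(i+j)}(z)\big)_{i,j=1}^L$.

We use the following Wronskian criterion (Karlin and Studden (1966, Chapter XI, Theorem 1.1)). Suppose $\varphi_1,\dots,\varphi_k$ are $C^{k-1}$ on an interval, and $\det(\varphi_i^{(j-1)})_{i,j\le r}>0$ there for each $r\le k$. Then $\det(\varphi_i(x_j))_{i,j\le k}>0$ whenever $x_1<\dots<x_k$. Its double application below is a standard device in total positivity (Karlin (1968)).

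**LEMMA 2:** *Let $\omega\in C^{2L}$. Then $H_L(z)\succcurlyeq0$ for all $z>0$ if and only if*
$$\sum_{i,j=0}^L\xi_i\xi_j\,\omega(x_i+x_j)\le0\quad\text{whenever }x_0,\dots,x_L>0\text{ and }\sum_{i=0}^L\xi_i=0.\tag{5}$$

PROOF: Assume (5). Let $D_\delta$ be the forward difference quotient with step $\delta$, and let $\zeta\in\mathbb R^L$. The functional $\varphi\mapsto\sum_{i=1}^L\zeta_iD_\delta^i\varphi(z/2)$ combines the values of $\varphi$ at $z/2+k\delta$, $0\le k\le L$, with weights summing to zero. So (5) gives $\sum\zeta_i\zeta_jD_\delta^{i+j}\omega(z)\le0$. Now let $\delta\to0$.

Conversely, assume $H_L\succcurlyeq0$. For $\varepsilon>0$, put $g(z)=-\omega(z)+\varepsilon/z$ and $f=g''$. The matrix
$$\big(f^{(i+j-2)}(z)\big)_{i,j=1}^L=H_L(z)+\varepsilon\Big(\int_0^\infty(-t)^{i+j}e^{-tz}dt\Big)_{i,j=1}^L$$
is positive definite.

Apply the Wronskian criterion to the functions $x\mapsto f^{(i-1)}(x+y)$. It gives $\det\big(f^{(i-1)}(x_j+y)\big)_{i,j\le k}>0$ for increasing $x_j$ and every $k\le L$. These determinants are the Wronskians of the functions $y\mapsto f(x_j+y)$. A second application gives
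$$\det\big(f(x_i+y_j)\big)_{i,j\le k}>0\tag{6}$$
for all increasing positive sequences $(x_i)$ and $(y_j)$ and all $k\le L$.

By continuity and relabeling, it suffices to prove (5) for $x_0<\dots<x_L$. Put
$$G_{ij}=\int_{x_{i-1}}^{x_i}\int_{x_{j-1}}^{x_j}f(x+y)\,dy\,dx,\qquad 1\le i,j\le L.$$
Each leading principal minor of $G$ is an integral of determinants of the form (6). Hence $G$ is positive definite. With $\zeta_i=\xi_i+\dots+\xi_L$, summation by parts gives
$$\sum_{i,j=0}^L\xi_i\xi_j\,g(x_i+x_j)=\zeta^TG\zeta\ge0.$$
Letting $\varepsilon\to0$ yields (5). *Q.E.D.*

**LEMMA 3:** *Let $\omega$ be smooth with $\omega'>0$. Then $H_L\succcurlyeq0$ on $(0,\infty)$ for all $L$ if and only if $\omega'$ is completely monotone.*

PROOF: Under (4),
$$\zeta^TH_L(z)\zeta=\int_{(0,\infty)}\Big(\sum_i\zeta_i(-t)^i\Big)^2\frac{e^{-tz}}{t}\,\rho(dt)\ge0.$$
Conversely, the diagonal entries give $\omega^{(2k)}\le0$ for all $k\ge1$. Suppose $\omega^{(2k-1)}\ge0$, as is true for $k=1$. Then $-\omega^{(2k)}$ is nonnegative, convex, and integrable on $[1,\infty)$. It is therefore nonincreasing, so $\omega^{(2k+1)}\ge0$. Induction completes the proof. *Q.E.D.*

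## 4. THE FIRST-ORDER APPROACH FOR $A\subset\mathbb R^L$

### 4.1. The Main Theorems

**DEFINITION 2:** The technology satisfies the *Laplace condition at $a$* if, for every $\mu\in\mathbb R^L$ such that $\mu\cdot\ell_a$ is essentially bounded below,
$$E_b\big[e^{-\mu\cdot\ell_a}\big]\ \ge\ E_a\big[e^{-\mu\cdot\ell_a}\big(1+(b-a)\cdot\ell_a\big)\big]\quad\text{for all }b\in A.\tag{7}$$

The right-hand side is the tangent plane of the left-hand side at $b=a$. So convexity of the left-hand side in $b$ is sufficient.

**THEOREM 1:** *(1) If the Laplace condition holds at $a$, then the first-order approach is valid at $a$ for every Bernstein utility and every convex cost.*

*(2) If $a$ is interior and the condition fails at $a$, then the approach is invalid at $a$ for some Bernstein utility, linear cost, and reservation utility.*

In the most common multitask model, each task has its own performance measure. By a *task* we mean a technology whose action set is an interval and whose score, at every action, is nonconstant and bounded below. A *product of tasks* has independent signals, and its $j$th signal depends only on $a_j$.

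**DEFINITION 3:** A task is *combinable at $a$* if, for every $t>0$, the function $\psi(b)=\log E_b[e^{-t\ell_a}]$ satisfies
$$\psi(b)\ge\psi(a)+\psi'(a)(b-a)\quad\text{for all }b.\tag{8}$$

**THEOREM 2:** *(1) In a product of tasks, suppose each task $j$ is combinable at $a_j$. Then the first-order approach is valid at $a=(a_1,\dots,a_L)$ for every Bernstein utility and every nondecreasing convex cost.*

*(2) Suppose a task is not combinable at an interior action $a$. Then, in a product of sufficiently many copies of it, the approach is invalid at $(a,\dots,a)$ for some Bernstein utility, increasing linear cost, and reservation utility.*

Optimal contracts need not exist (Mirrlees (1999), Moroni and Swinkels (2014)), and validity then says nothing. The next result does not assume existence. Let $h^*(z)=\sup_{u\in v(J)}\{zu-h(u)\}$.

**THEOREM 3:** *Let $v$ be a Bernstein utility that is unbounded below. Let $a$ be an interior action at which $E_a[\ell_a\ell_a^T]$ is nonsingular and the relaxed problem is feasible. Suppose that either*

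*(i) $\ell_a$ is bounded and the Laplace condition holds at $a$; or*

*(ii) the technology is a product of tasks, each task $j$ is combinable at $a_j$, and $c$ is nondecreasing.*

*Then*
$$C(a)=C^R(a)=\max_{\lambda,\mu}\Big\{\lambda\big(\underline V+c(a)\big)+\mu\cdot\nabla c(a)-E_ah^*(\lambda+\mu\cdot\ell_a)\Big\}.\tag{9}$$
*If, in addition, $S$ is finite or the tasks are Poisson counts, then the infimum in (1) is attained.*

### 4.2. An Illustrative Example

**EXAMPLE 1:** Let $v=\log$, so that the wage equals the index. Two independent tasks succeed with probabilities $b_1,b_2\in(0,1)$. Each alone satisfies the conditions of Rogerson (1985). Pay $w=1+s_1+s_2$, where $s_j$ indicates success. Then
$$E_b\log w=(b_1+b_2)\log2-b_1b_2\log(4/3).$$
By Lemma 1, this contract solves the relaxed problem at $a=(\frac12,\frac12)$ for the cost $c(b)=\frac12(b_1+b_2)\log3$ and a suitable $\underline V$. Yet the agent gains $x^2\log(4/3)$ by choosing $(\frac12+x,\frac12-x)$. The approach fails because he specializes.

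Now let $s_1,s_2$ be independent Poisson counts with means $b_1,b_2$. A positive index has the form $\alpha+\beta_1s_1+\beta_2s_2$ with $\alpha>0$ and $\beta_j\ge0$. By (4),
$$E_b\log w=\int_0^\infty\Big[e^{-t}-\exp\Big(-t\alpha-\sum_jb_j(1-e^{-t\beta_j})\Big)\Big]\frac{dt}{t}.$$
The integrand is concave in $b$, so the approach is valid for every convex cost.

Convexity of distribution functions does not detect this. Just below the point $(2,2)$, the joint distribution function is $e^{-b_1-b_2}(1+b_1)(1+b_2)$. After $r$ integrations in each signal, the value at $(2,2)$ is proportional to $e^{-b_1-b_2}(2^r+b_1)(2^r+b_2)$. All these functions are strictly concave along lines of constant total effort.

### 4.3. Proofs of Theorems 1 and 2

**LEMMA 4:** *Let $v$ be a Bernstein utility, and let $u=\omega(z)$ be admissible at $a$, where $z=\lambda+\mu\cdot\ell_a>0$. If (7) holds for $t\mu$ for every $t>0$, then $u$ satisfies (3).*

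PROOF: Let $k_t(z)$ be the integrand in (4). For $t>0$, inequality (7) says that $\int e^{-tz}d\Delta_b\ge0$. Since $\Delta_b$ has mass zero, $\int k_t(z)\,d\Delta_b\le0$. The bound $|k_t(z)|\le|z-1|$ and dominated convergence extend this to $t=0$.

For every $t$, the sign of $k_t(z)$ is that of $z-1$. Hence
$$\iint|k_t(z)|\,\rho(dt)\,d|\Delta_b|=\int|u-\omega(1)|\,d|\Delta_b|<\infty.$$
Fubini's theorem now gives (3). *Q.E.D.*

PROOF OF THEOREM 1: (1) By Lemma 1, a relaxed solution is $\omega(\lambda+\mu\cdot\ell_a)$ with $\mu\cdot\ell_a>-\lambda$. Lemma 4 applies.

(2) Suppose $\mu\cdot\ell_a$ is bounded below and $\int e^{-\mu\cdot\ell_a}d\Delta_b<0$. Choose $\lambda$ so that $z=\lambda+\mu\cdot\ell_a\ge1$. For $\varepsilon>0$, the function
$$\omega(z)=-e^{-z}+\varepsilon\log z$$
defines a Bernstein utility. For small $\varepsilon$ we have $\int\omega(z)\,d\Delta_b>0$. By Lemma 1(2), $\omega(z)$ solves the relaxed problem for a linear cost. It violates (3), so it is not incentive compatible. *Q.E.D.*

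In a product of tasks, write $\ell_j$ for the $j$th component of $\ell_a$. Let $z=\lambda+\mu\cdot\ell_a>0$, and condition on the signals of the tasks other than $j$. The conditional mean of $z$ is $z_{-j}=z-\mu_j\ell_j>0$. For any function $\varphi$ with $\varphi(z)\ell_j$ integrable, the conditional mean of $\varphi(z)\ell_j$ equals that of $(\varphi(z)-\varphi(z_{-j}))\ell_j$. Consequently,
$$E_a[\varphi(z)\ell_j]\ \text{ has the sign of }\mu_j\text{ if }\varphi\text{ is strictly increasing.}\tag{10}$$
The corresponding weak inequalities hold for weakly monotone $\varphi$.

PROOF OF THEOREM 2: (1) We first show that (7) holds for every $\mu\ge0$. By independence, $\log E_b[e^{-\mu\cdot\ell_a}]=\sum_j\psi_j(b_j)$, where each $\psi_j$ satisfies (8). Sum these inequalities, exponentiate, and use $e^x\ge1+x$. The result is (7).

Now let $u=\omega(\lambda+\mu\cdot\ell_a)$ be a relaxed solution. By Lemma 4, it remains to show that $\mu\ge0$.

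Suppose $\mu_j<0$. Then (10) gives $E_a[u\ell_j]<0\le\partial_jc(a)$. By (2), $a_j$ is the left endpoint of its interval and the $j$th local constraint is slack. The perturbations in the proof of Lemma 1(1) therefore need not preserve $E_a[u\ell_j]$. That proof then shows that the index is an affine function of the other scores alone. This contradicts $\mu_j\ne0$, since $\ell_j$ is nonconstant and independent of them.

(2) Let (8) fail for some $t$ and $b$. Take $k+1$ copies of the task and put $\mu=(t,\dots,t)$. Consider the deviation in which the first effort is $b$ and every other effort is $a-(b-a)/k$. It is feasible for large $k$.

Total effort is unchanged, so by symmetry the right-hand side of (7) is $e^{(k+1)\psi(a)}$. The logarithm of the ratio of the left-hand side to the right-hand side is
$$\psi(b)-\psi(a)+k\Big[\psi\Big(a-\frac{b-a}{k}\Big)-\psi(a)\Big].$$
As $k\to\infty$, this tends to $\psi(b)-\psi(a)-\psi'(a)(b-a)<0$. So (7) fails for large $k$, and the construction in Theorem 1(2) applies. Its linear cost is increasing by (10). *Q.E.D.*

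### 4.4. Proof of Theorem 3

We solve the dual of the relaxed problem, as Jewitt, Kadan, and Swinkels (2008) do for scalar effort. The resulting contract may miss the constraints by a residual, a phenomenon known from entropy minimization (Borwein and Lewis (1993)). We remove the residual with a punishment that is exponential in the score. Inequality (7) ensures that this punishment preserves global incentive compatibility.

Write $E=E_a$, $\ell=\ell_a$, and $y=(\underline V+c(a),\nabla c(a))$. Coordinates in $\mathbb R^{L+1}$ are numbered from $0$. In both cases (i) and (ii), every $\ell_j$ is bounded below.

*Step 1: Duality.* Let $\Phi(y')$ be the infimum of $Eh(u)$ over admissible $u$ with $E[uX]=y'$. This function is convex, and by Jensen's inequality it never equals $-\infty$. Since $v$ is unbounded below, slack in the participation constraint can be removed by subtracting a constant from $u$. Hence $C^R(a)=\Phi(y)$.

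Take an admissible $u$ with $E[uX]=y$, and put $S_n=\{u\in I_n,\ |\ell|\le n\}$, with $I_n$ as in Lemma 1. For large $n$, the matrix $E[XX^T1_{S_n}]$ is nonsingular. The perturbations $u+(\zeta\cdot X)1_{S_n}$, with $\zeta$ small, show that $\Phi$ is finite near $y$. So $\Phi$ has a subgradient $\theta=(\lambda,\mu)$ at $y$. With $z=\theta\cdot X$,
$$\Phi(y)-\theta\cdot y=\inf_uE[h(u)-zu]=-Eh^*(z).\tag{11}$$
For the last equality, minimize pointwise over $I_n$ and use monotone convergence.

Fenchel's inequality gives $\theta'\cdot y-Eh^*(\theta'\cdot X)\le\Phi(y)$ for every $\theta'$. This proves the second equality in (9), with maximizer $\theta$. Since $h^*=+\infty$ on $(-\infty,0)$, we have $z\ge0$.

*Step 2: The residual.* Let $z'=\theta'\cdot X\ge0$. Compare $\theta$ with $\theta+t\theta'$ in (9). Since $h^*$ is convex with derivative $\omega$, we obtain $\theta'\cdot y\le E[z'\omega(z+tz')]$. Letting $t\downarrow0$ gives
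$$\theta'\cdot y\le E[z'\omega(z)].$$
Here $\omega(0)=-\infty$, the integrand is zero where $z'=0$, and positive parts are integrable because $\omega$ is concave.

The choice $z'=1$ shows that $z>0$ almost surely and that $\omega(z)$ is integrable. The choices $z'=\ell_j-\operatorname{ess\,inf}\ell_j$ show that $\omega(z)X$ is integrable. The residual $r=E[\omega(z)X]-y$ therefore satisfies
$$\theta'\cdot r\ge0\quad\text{whenever }\theta'\cdot X\ge0.\tag{12}$$

Let $u_n$ be a minimizing sequence for $\Phi(y)$. By (11), the nonnegative functions $h(u_n)-zu_n+h^*(z)$ tend to zero in mean. By strict convexity of $h$, a subsequence of $u_n$ tends to $\omega(z)$ almost surely. For $\delta>0$, apply Fatou's lemma to $h(u_n)-\delta u_n\ge-h^*(\delta)$, and then let $\delta\to0$. This gives $Eh(\omega(z))\le\Phi(y)$.

On the other hand, (11) can be written as $\Phi(y)=Eh(\omega(z))-\theta\cdot r$. Together with (12), this yields
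$$\theta\cdot r=0,\qquad Eh(\omega(z))=\Phi(y).\tag{13}$$

*Step 3: Signs in case (ii).* We claim that $\mu_j\ge0$ and $r_j\le0$ for $j\ge1$.

Suppose $\mu_j\neq0$. Let $e_j$ be the endpoint of the essential range of $\ell_j$ at which $\mu_j\ell_j$ is smallest. By independence and $z>0$, the number $e_j$ is finite, and both $\mu_j(\ell_j-e_j)$ and $z-\mu_j(\ell_j-e_j)$ are nonnegative indices. They sum to $z$, so (12) and (13) give $r_j=r_0e_j$. Also $r_0\ge0$ by (12).

If $\mu_j<0$, then $e_j>0$ and so $r_j\ge0$. But (10) gives $r_j=E[\omega(z)\ell_j]-\partial_jc(a)<0$, a contradiction. If $\mu_j>0$, then $e_j<0$ and so $r_j\le0$. Finally, if $\mu_j=0$, then $r_j=-\partial_jc(a)\le0$.

*Step 4: The punishment.* For $\varepsilon>0$, put $u_\varepsilon=\omega(z+\varepsilon)$ and $r^\varepsilon=E[u_\varepsilon X]-y$. Since $u_\varepsilon>\omega(z)$, the inequality in (12) is strict for $r^\varepsilon$ whenever $\theta'\ne0$. Hence $r^\varepsilon=r_0^\varepsilon(1,m)$, where $r_0^\varepsilon>0$ and
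$$\tau\cdot m>\operatorname{ess\,inf}\tau\cdot\ell\quad\text{for all }\tau\ne0.$$
We seek $\tau$ with $E[e^{-\tau\cdot\ell}(\ell-m)]=0$.

In case (i), the smooth convex function $\tau\mapsto Ee^{-\tau\cdot(\ell-m)}$ tends to infinity along every ray. It therefore has a minimizer, which solves the equation.

In case (ii), the difference $\omega(z+\varepsilon)-\omega(z)$ is nonincreasing in $z$. So (10) and Step 3 give $r_j^\varepsilon\le r_j\le0$, and hence $\operatorname{ess\,inf}\ell_j<m_j\le0$. As $t$ runs over $[0,\infty)$, the ratio $E[\ell_je^{-t\ell_j}]/E[e^{-t\ell_j}]$ moves continuously from $0$ toward its limit $\operatorname{ess\,inf}\ell_j$. Choose $\tau_j\ge0$ at which it equals $m_j$. By independence, $\tau$ solves the equation.

Now define
$$u=u_\varepsilon-r_0^\varepsilon\,\frac{e^{-\tau\cdot\ell}}{Ee^{-\tau\cdot\ell}} .$$
The punishment is bounded, so $u$ is admissible, and $E[uX]=y$.

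Inequality (7) holds for $\tau$ and for all $t\mu$ with $t>0$. In case (i) this is the hypothesis. In case (ii) it follows from $\tau,\mu\ge0$ and the proof of Theorem 2(1). By Lemma 4, $u$ satisfies (3), and so it is feasible in (1). Therefore
$$C(a)\le Eh(u)\le Eh(u_\varepsilon).$$
As $\varepsilon\downarrow0$, the last term decreases to $\Phi(y)$ by (13). This proves (9).

*Step 5: Attainment.* For finite $S$ or Poisson counts, a positive index is bounded below by some $\delta>0$. Writing $z=(z-\delta)+\delta$ and using (12) and (13) gives $r_0=0$. Applying (12) to $\ell_j-\operatorname{ess\,inf}\ell_j$ then gives $r_j\ge0$. The reverse inequality follows from Step 3 in case (ii), and from (12) applied to $\operatorname{ess\,sup}\ell_j-\ell_j$ in case (i). So $r=0$, and $\omega(z)$ solves the relaxed problem. By Theorem 1 or 2, it solves (1). *Q.E.D.*

### 4.5. Discussion of Assumptions and Limitations

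Necessity refers to validity over a class of problems. A technology that violates the Laplace condition may still admit the first-order approach for a particular utility or a sufficiently convex cost.

The theorems exclude binding wage floors. A floor puts a convex kink into the contract and can defeat the approach even with one task (Azevedo and Wolff (2025)). If the agent controls only the mean of a normal signal, no nonconstant index is bounded below, and our results are uninformative. This is the setting of Mirrlees's nonexistence example.

The polynomial approach of Renner and Schmedders (2015) remains applicable to nonconvex costs, restricted contract forms, and risk-averse principals, none of which we treat.

## 5. EXAMPLES AND APPLICATIONS

### 5.1. Exponential Families

Consider a nondegenerate natural exponential family on $[0,\infty)$. It has densities $e^{\vartheta s-K(\vartheta)}$, where $\vartheta$ ranges over the interior $(-\infty,\bar\vartheta)$ of the natural parameter set. The mean is $m=K'(\vartheta)$, and the *variance function* is $\sigma^2(m)=K''(\vartheta)$.

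**PROPOSITION 1:** *Let the signal consist of finitely many independent measures $s_k$, each from such a family with a convex variance function. Let their means $m_k(a)$ be differentiable concave functions of $a\in A\subset\mathbb R^L$. Then the Laplace condition holds at every action. Moreover, a task with one such measure and $m'>0$ is combinable at every action.*

PROOF: Since $d\sigma^2/dm=(\log K'')'$, convexity of $\sigma^2$ means that $K''$ is log-convex. For $\beta\ge0$, put
$$\Psi(m)=\log Ee^{-\beta s}=K(\vartheta-\beta)-K(\vartheta).$$
Then
$$\Psi'(m)=-\int_0^\beta\frac{K''(\vartheta-t)}{K''(\vartheta)}\,dt .$$
By log-convexity, the integrand is nonincreasing in $\vartheta$. So $\Psi$ is convex and nonincreasing, and $\Psi(m_k(b))$ is convex in $b$. This proves the last claim.

Each $s_k$ is unbounded above. Otherwise its variance function would tend to zero at both ends of its domain, which is impossible for a positive convex function. Now $\mu\cdot\ell_a$ has the form $\text{const}+\sum_k\beta_ks_k$. If it is bounded below, then every $\beta_k\ge0$. Hence $\log E_be^{-\mu\cdot\ell_a}$ is a sum of convex functions of $b$, and (7) follows. *Q.E.D.*

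The proposition covers Poisson, gamma, negative binomial, and inverse Gaussian measures in any combination. With a shape parameter $\nu$, their variance functions are $m$, $m^2/\nu$, $m+m^2/\nu$, and $m^3/\nu$. Every task may affect every measure.

Jewitt's treatment of exponential families needs no condition on the variance. The next result shows that the condition becomes unavoidable with the second task, even if attention is confined to logarithmic utility.

**PROPOSITION 2:** *Consider a task in which effort is the mean of a natural exponential family on $[0,\infty)$ and ranges over the whole interval of means. The following are equivalent, where validity refers to all actions and all nondecreasing convex costs.*

*(a) The variance function is convex.*

*(b) The approach is valid for any number of copies of the task and every Bernstein utility.*

*(c) The approach is valid for two copies and some Bernstein utility with nonlinear $\omega$.*

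PROOF: Proposition 1 and Theorem 2 show that (a) implies (b), and clearly (b) implies (c).

Assume (c). By (4), $\omega''$ is negative and bounded on $[1,\infty)$. Take $a=(m,m)$, $b=(m+\delta,m-\delta)$, and $u=\omega(1+\varepsilon(s_1+s_2))$. By Lemma 1(2) and (10), $u$ solves the relaxed problem for an increasing linear cost. By symmetry, $c(b)=c(a)$. Validity therefore requires $E_bu\le E_au$.

The sum $s_1+s_2$ has the same mean under $a$ and $b$. Taylor's theorem and dominated convergence give
$$\lim_{\varepsilon\downarrow0}\frac{E_bu-E_au}{\varepsilon^2}=\frac{\omega''(1)}2\big[\sigma^2(m+\delta)+\sigma^2(m-\delta)-2\sigma^2(m)\big].$$
So the bracket is nonnegative. Since $\sigma^2$ is continuous, it is convex. *Q.E.D.*

When the variance is strictly concave in the mean, as for binomial measures, specialization lowers the agent's risk without lowering his expected total performance. This is what happens in Example 1.

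### 5.2. Further Technologies

*Pass/fail tasks.* Let the success probability be $q(b)\in(0,1)$, with $q'>0$ on an open interval. Up to a constant, the functions in (8) are $\log[x+(1-x)(1-q(b))]$ with $x\in(0,1)$. They are convex if $1-q$ is log-convex, since sums of log-convex functions are log-convex. Letting $x\to0$ in (8) gives the converse. So the task is combinable at every action exactly when its failure probability is log-convex in effort.

*Correlated counts.* Let the counts be conditionally independent and Poisson with means $Ym_k(a)$. Here the $m_k$ are positive, differentiable, and concave, and $Y$ is an unobserved gamma shock with mean one and shape $\nu$. The score is affine in the counts. For $\beta\ge0$,
$$E_be^{-\beta\cdot s}=\Big(1+\nu^{-1}\sum_km_k(b)(1-e^{-\beta_k})\Big)^{-\nu}.$$
This is log-convex in $b$, so the Laplace condition holds.

*Multinomial signals.* Let $s$ count the outcomes of $n$ independent trials, with positive category probabilities $q_i(b)$ that are affine in $b$. The score is linear in $s$, and $E_be^{-\beta\cdot s}=(\sum_iq_i(b)e^{-\beta_i})^n$ is convex in $b$ for every $\beta$. Again the Laplace condition holds.

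### 5.3. Application: Piece Rates for Many Tasks

Let effort $a_j>0$ generate an independent Poisson count $s_j$ with mean $a_j$. Let $c$ be any nondecreasing convex cost and $v$ a Bernstein utility that is unbounded below. Whenever the relaxed problem is feasible, Theorem 3 gives an optimal contract with
$$1/v'(w(s))=z=\alpha+\sum_j\beta_js_j .$$
With logarithmic utility, a salary plus piece rates is thus optimal among all admissible contracts.

The local constraints read
$$\Gamma(\beta_j)=\partial_jc(a),\qquad\text{where }\ \Gamma(x)=E_a[\omega(z+x)-\omega(z)].$$
The function $\Gamma$ is the same for all tasks. It is increasing and strictly concave, with $\Gamma(0)=0$. Two conclusions follow. Tasks with equal marginal costs receive equal weights, whatever their variances. And if $\partial_ic(a)>\partial_jc(a)>0$, then
$$\frac{\beta_i}{\beta_j}>\frac{\partial_ic(a)}{\partial_jc(a)} .$$
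In the linear model of Holmström and Milgrom (1991), these ratios are equal. Here the costlier task is weighted more than proportionally.

The method also covers their preferences, $-\exp(-\gamma(w-c(a)))$, for the technologies of Proposition 1. With $u=-e^{-\gamma w}$, the relaxed constraints again involve only $E_a[uX]$. So the proof of Lemma 1(1) gives $u=-1/(\gamma z)$ for any relaxed solution. The agent then minimizes
$$\gamma c(b)+\log\int_0^\infty E_be^{-tz}\,dt .$$
Mixtures of log-convex functions are log-convex, so this objective is convex. His first-order condition is therefore sufficient.

## 6. THE EXACT CONDITION ON PREFERENCES FOR $L$ TASKS

### 6.1. The Hankel Hierarchy

Consider two technologies with $L$-dimensional effort. In the *Poisson model*, $a\in(0,\infty)^L$ is the vector of means of $L$ independent counts. In the *multinomial model*, there are $n\ge2$ trials and $L+1$ categories. The action lies in the open simplex, with $q_i=a_i$ for $i\ge1$ and $q_0=1-\sum_ia_i$. For $L=1$ and $n=2$, this is the technology of Example 1 in Renner and Schmedders (2015).

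**THEOREM 4:** *Fix $L\ge1$ and $n\ge2$, and let $\omega$ be concave and $C^{2L}$. The following are equivalent.*

*(a) $H_L(z)\succcurlyeq0$ for all $z>0$.*

*(b) In the Poisson model, the first-order approach is valid at all actions for all nondecreasing convex costs.*

*(c) In the multinomial model, the approach is valid at all actions for all convex costs.*

*For smooth $\omega$, these statements hold for every $L$ if and only if $v$ is a Bernstein utility. For each $L$, some utility with smooth concave $\omega$ satisfies them for $L$ and violates them for $L+1$.*

For $L=1$, condition (a) is Jewitt's. For $L=2$ and $\omega''<0$, it says that $-\omega''$ is log-convex.

PROOF: In the Poisson model, the positive indices are $z=\alpha+\beta\cdot s$ with $\alpha>0$ and $\beta\ge0$. In the multinomial model, they are $z=\sum_{i=0}^L\beta_is_i$ with all $\beta_i>0$. Neither family depends on $a$, and every member is bounded away from zero.

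By Lemma 1 and (3), validity at all actions is equivalent to every function $G(b)=E_b\omega(z)$ lying below all its tangent planes, that is, being concave. In the Poisson model, the linear costs supplied by Lemma 1(2) are nondecreasing by (10). In view of Lemma 2, it remains to show that concavity of all these functions is equivalent to (5).

*Poisson model.* Differentiating the Poisson series in $b_j$ replaces $\omega(z)$ by $\omega(z+\beta_j)-\omega(z)$. Given $\xi\in\mathbb R^L$, put $\xi_0=-\sum_{j\ge1}\xi_j$ and $\beta_0=0$. The second derivative of $G$ in the direction $\xi$ is
$$E_b\sum_{i,j=0}^L\xi_i\xi_j\,\omega(z+\beta_i+\beta_j).$$
It is nonpositive under (5), with $x_i=z/2+\beta_i$.

Conversely, if $G$ is concave, let $b\to0$. This gives (5) for $x_i=\alpha/2+\beta_i$. Every positive vector $(x_i)$ has this form once its smallest entry is labeled $x_0$.

*Multinomial model.* Here
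$$G=\sum_{i_1,\dots,i_n}q_{i_1}\cdots q_{i_n}\,\omega(\beta_{i_1}+\dots+\beta_{i_n}).$$
Its second derivative in a direction $\xi$ with $\sum_{i=0}^L\xi_i=0$ is
$$n(n-1)\,E\sum_{i,j=0}^L\xi_i\xi_j\,\omega(Z+\beta_i+\beta_j),$$
where $Z$ is the sum of the weights drawn in $n-2$ trials. This is nonpositive under (5).

Conversely, take a positive vector $(x_i)$ whose smallest entry is $x_0$, and put $\beta_i=2x_0/n+x_i-x_0$. As $q_0\to1$, the law of $Z$ concentrates at $(n-2)\beta_0$. Since $(n-2)\beta_0+\beta_i+\beta_j=x_i+x_j$, concavity gives (5).

*All $L$.* The statement about Bernstein utilities follows from Lemma 3.

*Strictness.* Let $\chi$ be smooth, compactly supported in $(0,\infty)$, and equal to one on an interval. Put
$$\omega_k(z)=\log z+k^{-2L-1}\chi(z)\sin kz .$$
As $k\to\infty$, the perturbation tends to zero uniformly, together with its first $2L$ derivatives. For $\log z$, the matrix $H_L$ is positive definite, uniformly on the support of $\chi$. So for large $k$, the function $\omega_k$ is increasing and concave, defines a utility, and satisfies (a). But $\omega_k^{(2L+2)}$ takes positive values for large $k$, so $H_{L+1}$ has a negative diagonal entry. *Q.E.D.*

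### 6.2. Exactness of the Polynomial Relaxation

Renner and Schmedders (2015) observed that their multivariate relaxation often appears to be exact. In the multinomial model we can exhibit the certificate, in every dimension and at the lowest possible degree.

**COROLLARY 1:** *In the multinomial model, let $v$ be a Bernstein utility and $c$ a convex quadratic. If $u$ solves the relaxed problem at $a$, then*
$$V(u,a)-V(u,b)=\pi(b)+\sum_{i=0}^Lq_i(b)\pi_i(b),$$
*where $\pi$ and the $\pi_i$ are sums of squares and each summand has degree at most $n$.*

PROOF: Write $u=\omega(\sum_i\beta_is_i)$ and $x_t(b)=\sum_iq_i(b)e^{-t\beta_i}$. By (4) and the local constraint, $V(u,a)-V(u,b)$ equals
$$c(b)-c(a)-\nabla c(a)\cdot(b-a)+\int_{(0,\infty)}R\big(x_t(b),x_t(a)\big)\frac{\rho(dt)}t,$$
where
$$R(x,y)=x^n-y^n-ny^{n-1}(x-y)=(x-y)^2\sum_{k=0}^{n-2}(k+1)y^kx^{n-2-k}.$$
An atom of $\rho$ at zero contributes an affine function of $b$ to $E_bu$, and hence no remainder.

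The cost term is a sum of squares, and so is each term of $R$ with an even power of $x$. In a term with an odd power, expand one factor $x_t(b)$ as a positive combination of the $q_i(b)$. This gives the required form for each $t$.

The coefficients are $O(t^2)$ as $t\to0$ and decay exponentially as $t\to\infty$, so they are integrable. Sums of squares of bounded degree form a closed convex cone, so integration preserves the form. *Q.E.D.*

Thus, on the closed simplex and with unrestricted wages, each such pair $(u,a)$ is feasible in program (18) of Renner and Schmedders with tolerance $\varepsilon=0$ and order $d=\lceil n/2\rceil$.

## 7. CONCLUSION

For a risk-neutral principal, unrestricted wage schedules, and separable utility with convex costs, the first-order approach extends to any number of tasks. Jewitt's concavity condition becomes a sequence of Hankel conditions, which CARA utility and CRRA utility with coefficient at least 1/2 satisfy at every order. The matching condition on the technology concerns the Laplace transform of the score. For independent nonnegative measures from an exponential family, with efforts as means, it reduces to convexity of the variance function. Under these conditions, every solution of the relaxed problem is incentive compatible and depends on a single linear index of the scores, so the traditional multiplier analysis is available. Exact conditions for several tasks under a binding wage floor remain open.
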